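\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Smaller smoothing factors for the MAC scheme for the Stokes equations from an optimal compact stencil}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We use local Fourier analysis to study block relaxation for the staggered finite-difference discretization of the Stokes equations on uniform grids. In two dimensions with coarsening by three, He approximated the inverse Laplacian by a mass stencil and obtained the smoothing factors $17/47\approx0.362$ for distributive and exact Braess-Sarazin relaxation and $\sqrt{17/47}\approx0.601$ for $\sigma$-Uzawa relaxation. We minimize these factors over all real $3^d$-point stencils, with one stencil shared by all components, for every dimension $d\ge2$ and every integer coarsening factor $k\ge2$. One explicit stencil is optimal for all three schemes and for inexact Braess-Sarazin relaxation. For coarsening by three, the minima are $0.310$ and $0.557$ in two dimensions, with no increase in stencil size, and $0.344$ and $0.587$ in three dimensions. Two further results hold in two dimensions with coarsening by three. Separate nine-point stencils for the two velocity components bring exact Braess-Sarazin relaxation below $0.293$. With suitable grid-transfer operators, one sweep of distributive or exact Braess-Sarazin relaxation gives a two-grid convergence factor of at most $1/3$.
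\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns multigrid methods for the Stokes equations discretized by the marker and cell (MAC) scheme. The discrete system has a zero diagonal block, so relaxation must respect its block structure. Common choices are distributive relaxation \cite{BD}, Braess-Sarazin relaxation \cite{BS} and Uzawa relaxation. Each needs a cheap approximate inverse of the scalar Laplacian, and local Fourier analysis (LFA) \cite{TOS} measures the effect of this choice through the smoothing factor.

He and MacLachlan \cite{HM} analyzed the Jacobi approximation in two dimensions with standard coarsening. They found the optimal factor $3/5$ for the first two schemes and $\sqrt{3/5}$ for $\sigma$-Uzawa relaxation. With the bilinear mass stencil studied in \cite{GH}, He \cite{He21} lowered these to $1/3$ and $\sqrt{1/3}$. He \cite{He22} then considered coarsening by three, for which the staggered grids are nested, and proved that the corresponding factors are $17/47$ and $\sqrt{17/47}$. In that work the stencil is fixed and only scalar weights are optimized. Inexact Braess-Sarazin relaxation, which is the scheme recommended there, and the two-grid factors are examined only numerically. The mass stencil is also used with coarsening by two, three and four in \cite{HL}.

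For the scalar Laplacian, the choice of stencil belongs to the theory of sparse approximate inverse smoothers \cite{TW,BHK}. The closest result is that of He, Liu and Wang \cite{HLW}. They found the best symmetric nine-point stencil for standard coarsening in two dimensions, with factor $(9+8\sqrt{10})/215\approx0.160$. In three dimensions they found the best symmetric seven-point stencil, with factor $25/73$, and left the 27-point case to numerical optimization. Such an optimization is carried out in \cite{Kr}.

Our main result solves the optimization over stencils for every dimension $d\ge2$ and every integer coarsening factor $k\ge2$. We allow any real constant $3^d$-point stencil, symmetric or not, and use it for all components, as in \cite{He22}. We construct a stencil $Q_*$ and a number $\mu_*=\mu_*(d,k)$ such that the least smoothing factor is $\mu_*$ for distributive, exact Braess-Sarazin and inexact Braess-Sarazin relaxation, and $\sqrt{\mu_*}$ for $\sigma$-Uzawa relaxation. All four minima are attained by $Q_*$. In the setting of \cite{He22},
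\begin{equation}\label{eq:Q23}
Q_*=\frac{h^2}{128}\begin{bmatrix}7&18&7\\18&60&18\\7&18&7\end{bmatrix},
\qquad \mu_*(2,3)=\frac{1077+184\sqrt{46}}{7499}\approx0.310 .
\end{equation}
The gain is larger in three dimensions, where $\mu_*(3,3)\approx0.344$ and the mass stencil gives $0.621$. Moreover, $\mu_*(d,3)<0.513$ for every $d$, whereas the factor of the mass stencil tends to one as $d$ grows. Our analysis also proves that $17/47$ is the optimal factor of the inexact mass-based scheme of \cite{He22}.

We add two results for $d=2$ and $k=3$. First, exact Braess-Sarazin relaxation has a smoothing factor below $0.293$ when each velocity component has its own suitable nine-point stencil. This is less than any nine-point stencil achieves for the scalar Laplacian. Second, with grid-transfer operators that commute with the divergence, one sweep of distributive or exact Braess-Sarazin relaxation has a two-grid LFA convergence factor of at most $1/3$. As always in LFA, the grid is uniform and boundaries are ignored.

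Section \ref{sec:disc} describes the discretization. Section \ref{sec:lfa} constructs the stencil and analyzes the relaxation schemes. Section \ref{sec:num} evaluates the resulting factors, and Section \ref{sec:concl} concludes. The two-grid bound is proved in the Appendix.

\section{Discretization}\label{sec:disc}

We consider the Stokes equations
\[
-\Delta\bu+\nabla p=\boldsymbol f,\qquad \nabla\cdot\bu=0
\]
in $d\ge2$ dimensions, on an infinite uniform grid of mesh size $h$. The MAC scheme stores $p$ at cell centers and $u_j$ at the centers of the faces normal to the unit vector $\be_j$. Let $(\partial_j)_{h/2}$ be the central difference quotient between points at distance $h$ in direction $j$, and let $A_s=-\sum_j(\partial_j)_{h/2}^2$ be the $(2d+1)$-point negative Laplacian. The discrete operator is
\[
\mathcal L=\begin{pmatrix}A&B^T\\B&0\end{pmatrix},\qquad
A=\diag(A_s,\dots,A_s),\qquad B\bu=-\sum_{j=1}^d(\partial_j)_{h/2}u_j .
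\]
We use the same letter for a scalar stencil on any of the $d+1$ grids, and apply it to velocities componentwise. Constant stencils commute with $B$ and $B^T$, and $BB^T=A_s$.

A relaxation step computes an update $(\delta\bu,\delta p)$ from the residual $(r_{\bu},r_p)$ and adds $\omega(\delta\bu,\delta p)$ to the current approximation. We denote its error-propagation operator by $\mathcal S$.

\section{Local Fourier analysis}\label{sec:lfa}

For coarsening by an integer $k\ge2$, the low and high frequencies are
\[
T^{\rm L}=[-\pi/k,\pi/k)^d,\qquad T^{\rm H}=[-\pi,\pi)^d\setminus T^{\rm L}.
\]

\begin{definition}
A stencil $Q=[q_{\boldsymbol\ell}]$ is compact if its coefficients are real constants and its offsets $\boldsymbol\ell$ lie in $\{-1,0,1\}^d$. Its symbol is $\widetilde Q(\bt)=\sum_{\boldsymbol\ell}q_{\boldsymbol\ell}\,{\rm e}^{i\bt\cdot\boldsymbol\ell}$.
\end{definition}

\begin{definition}
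The smoothing factor of $\mathcal S$ is $\mu_{\rm loc}=\sup_{\bt\in T^{\rm H}}\rho(\widetilde{\mathcal S}(\bt))$, where $\rho$ is the spectral radius. For a scheme built from one compact stencil $Q$, the optimal smoothing factor $\mu_{\rm opt}$ is the infimum of $\mu_{\rm loc}$ over all $Q$ and all real parameters for which the scheme is defined.
\end{definition}

We use the variables
\[
x_j=\sin^2\frac{\theta_j}{2},\qquad m=\sum_{j=1}^dx_j,\qquad s=\sin^2\frac{\pi}{2k},\qquad \beta=\frac1s\ge2 .
\]
Then $\widetilde A_s=4m/h^2$, and the high frequencies correspond to
\[
\mathcal D=\{x\in[0,1]^d:\ \max_jx_j\ge s\}.
\]
A function is multi-affine if it is affine in each $x_j$ separately. Since $x_j=(1-\cos\theta_j)/2$, every real multi-affine function is the symbol of a compact stencil.

\subsection{Optimal compact approximation for the scalar Laplacian}

Put $v_0=1+\beta$ and $v_n=1/n$ for $n\ge1$. We define $Q_*$ by
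\begin{equation}\label{eq:phi}
\widetilde Q_*=\frac{h^2}{4}\varphi_*(x),\qquad
\varphi_*(x)=\sum_{Z\subseteq\{1,\dots,d\}}v_{|Z|}\prod_{j\in Z}x_j\prod_{j\notin Z}(1-x_j).
\end{equation}
The multi-affine function $\varphi_*$ is positive on $[0,1]^d$. It equals $1/m$ at the nonzero vertices of the cube and at the points $s\be_j$. Let
\[
g=\widetilde Q_*\widetilde A_s=m\varphi_*,\qquad \kappa=\max_{\mathcal D}g,\qquad
\mu_*=\frac{\kappa-1}{\kappa+1},\qquad \alpha_*=\frac{\kappa+1}{2}.
\]

\begin{theorem}\label{thm:scalar}
For all $d,k\ge2$ we have $\min_{\mathcal D}g=1$, and
\begin{equation}\label{eq:minmax}
\min_{Q\ {\rm compact}}\ \sup_{\bt\in T^{\rm H}}|1-\widetilde Q\widetilde A_s|=\mu_* ,
\end{equation}
with the minimum attained at $Q=Q_*/\alpha_*$. Moreover,
\begin{equation}\label{eq:kappa}
\kappa=\max_{0\le y\le1}g(\max\{s,y\},y,\dots,y)\le2+\frac{\beta-1}{\rm e}.
\end{equation}
\end{theorem}

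The key point is that $\varphi_*$ is pointwise the smallest multi-affine function lying above $1/m$ on $\mathcal D$. The reduction to one variable in \eqref{eq:kappa} uses an idea of Hoeffding \cite{Ho} on sums of independent trials.

\begin{proof}
Let $N$ be the number of successes in $d$ independent trials with success probabilities $x_1,\dots,x_d$. Then $m=\mathbb EN$ and $\varphi_*=\mathbb Ev_N$. All second differences of $(v_n)$ are positive, the first being $\beta-\frac12$.

\emph{The minimum of $g$.} Let $\hat v$ be the piecewise linear interpolant of $(v_n)$. It is convex, so Jensen's inequality gives $g\ge m\hat v(m)$. For $m\ge1$ we have $\hat v(m)\ge1/m$, by convexity of $1/m$. For $s\le m\le1$,
\[
m\hat v(m)=1+\beta(m-s)(1-m)\ge1 .
\]
Thus $g\ge1$ on $\mathcal D$, with equality at $\be_1$. It follows that $\max_{\mathcal D}|1-g/\alpha_*|=\mu_*$.

\emph{Pointwise minimality.} Let $\varphi$ be multi-affine with $m\varphi\ge1$ on $\mathcal D$, and put $\psi=\varphi-\varphi_*$. Then $\psi\ge0$ at the nonzero vertices of the cube and at $s\be_1$. Every vertex of the box $[s,1]\times[0,1]^{d-1}$ other than $s\be_1$ lies on an edge of the cube whose endpoints are both nonzero. Hence $\psi\ge0$ at all vertices of this box, and so, being multi-affine, on the whole box. The set $\mathcal D$ is the union of $d$ such boxes. Therefore $\varphi\ge\varphi_*$ on $\mathcal D$.

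\emph{Optimality.} Suppose that $Q$ is compact and $|1-\widetilde Q\widetilde A_s|\le\mu<1$ on $T^{\rm H}$. The bound extends to the closure of $T^{\rm H}$, which is invariant under the $2^d$ sign changes of the $\theta_j$. The average of $\widetilde Q$ over these sign changes is $\sum_{\boldsymbol\ell}q_{\boldsymbol\ell}\prod_j\cos(\ell_j\theta_j)=h^2\varphi/4$, with $\varphi$ real and multi-affine. By the triangle inequality, $1-\mu\le m\varphi\le1+\mu$ on $\mathcal D$. Pointwise minimality gives $\varphi\ge(1-\mu)\varphi_*$. Hence $1+\mu\ge(1-\mu)\kappa$, that is, $\mu\ge\mu_*$.

\emph{The maximum of $g$.} As a function of two coordinates, $\varphi_*=a+b(x_i+x_j)+cx_ix_j$, where $c$ is an average of second differences of $(v_n)$ and so is positive. Moving two unequal coordinates toward each other, with their sum fixed, therefore increases $g$. Take a maximizer in $\mathcal D$ whose largest coordinate is $x_1$. The other coordinates must have a common value $y$. If $x_1>\max\{s,y\}$, we could move $x_1$ and $x_2$ toward each other within $\mathcal D$. This proves the equality in \eqref{eq:kappa}.

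Finally, $v_n\le2/(n+1)$ for $n\ge1$, and $v_0=2+(\beta-1)$. Also,
\[
\mathbb E\frac1{N+1}=\int_0^1\prod_j(1-x_jz)\,dz\le\int_0^1{\rm e}^{-mz}dz\le\frac1m,
\qquad \mathbb P(N=0)\le{\rm e}^{-m}.
\]
Hence $g\le2+(\beta-1)m{\rm e}^{-m}\le2+(\beta-1)/{\rm e}$.
\end{proof}

For $k=3$ we have $\beta=4$, so \eqref{eq:kappa} gives $\mu_*<0.513$ in every dimension. In two dimensions there is a closed form for every $k$.

\begin{corollary}\label{cor:2d}
For $d=2$,
\[
\kappa=\max_{[0,1]^2}g=\frac{16\beta^3+72\beta^2-72\beta+2(4\beta^2-6\beta+6)^{3/2}}{27(2\beta-1)^2}.
\]
For $k=3$ this is $\kappa=(1888+92\sqrt{46})/1323\approx1.8987$, and $Q_*$ and $\mu_*$ are given by \eqref{eq:Q23}.
\end{corollary}

\begin{proof}
Here
\begin{equation}\label{eq:g2}
g=m\left(1+\beta-\beta m+(\beta-\tfrac12)x_1x_2\right),
\end{equation}
so $g(x_1,x_2)\le g(y,y)$ with $y=m/2$. The cubic $g(y,y)=2(\beta+1)y-4\beta y^2+(2\beta-1)y^3$ has derivative $(2(\beta-1)^3-1)/\beta^2>0$ at $y=s$ and derivative $-1$ at $y=1$. Its maximum on $[0,1]$ is therefore attained at the smaller critical point
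\[
y=\frac{4\beta-\sqrt{4\beta^2-6\beta+6}}{3(2\beta-1)}\in(s,1).
\]
Substitution gives $\kappa$. For $\beta=4$ we have $8\varphi_*=15+9(\cos\theta_1+\cos\theta_2)+7\cos\theta_1\cos\theta_2$, which gives the stencil in \eqref{eq:Q23}.
\end{proof}

For $k=2$, Corollary \ref{cor:2d} recovers the factor of \cite[Theorem 3.1]{HLW}, and $Q_*$ is a multiple of the stencil found there.

We now turn to the Stokes system. The schemes below are those of \cite{He22}, with the mass stencil replaced by a general compact stencil $Q$. Write
\[
Q_\alpha=\alpha^{-1}Q,\qquad t=\widetilde Q_\alpha\widetilde A_s .
\]
For $Q=Q_*$ and $\alpha=\alpha_*$, the range of $t$ over the high frequencies is $[1-\mu_*,1+\mu_*]$.

For an error $(\bu,p)$, set $\eta=B\bu$ and $\xi=B\bu+p$. Its residual satisfies
\begin{equation}\label{eq:res}
Br_{\bu}=A_s\xi,\qquad r_p=\eta .
\end{equation}
At a frequency $\bt\ne0$, let $\mathcal V$ be the space of errors with $\xi=\eta=0$. It has dimension $d-1\ge1$. On $\mathcal V$, each single-stencil scheme below gives $\delta p=0$ and $\delta\bu=t\bu$. Thus $\widetilde{\mathcal S}$ acts on $\mathcal V$ as multiplication by $1-\omega t$. Since $\omega Q_\alpha$ is compact, \eqref{eq:minmax} yields
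\begin{equation}\label{eq:lower}
\mu_{\rm loc}\ge\sup_{T^{\rm H}}|1-\omega t|\ge\mu_* .
\end{equation}
The two remaining eigenvalues of $\widetilde{\mathcal S}$ are those of the $2\times2$ matrix $\widehat{\mathcal S}$ by which it acts on $(\xi,\eta)$.

\subsection{Distributive relaxation}

Distributive relaxation ($Q$-DR) computes
\[
\hat{\bu}=Q_\alpha r_{\bu},\qquad \hat p=Q_\alpha(r_p-B\hat{\bu}),\qquad
\delta\bu=\hat{\bu}+B^T\hat p,\qquad \delta p=-A_s\hat p .
\]

\begin{theorem}\label{thm:DR}
For all $d,k\ge2$, $Q$-DR has $\mu_{\rm opt}=\mu_*$. It is attained at $Q=Q_*$, $\alpha=\alpha_*$ and $\omega=1$.
\end{theorem}

\begin{proof}
By \eqref{eq:res}, $B\hat{\bu}=t\xi$ and $A_s\hat p=t(\eta-t\xi)$. Hence
\begin{equation}\label{eq:SD}
\widehat{\mathcal S}=I-\omega\begin{pmatrix}t&0\\t(1-t)&t\end{pmatrix}.
\end{equation}
Every eigenvalue of $\widetilde{\mathcal S}$ equals $1-\omega t$, and Theorem \ref{thm:scalar} applies.
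\end{proof}

\subsection{Braess-Sarazin relaxation}

The Braess-Sarazin update is defined by
\begin{equation}\label{eq:BS}
(BQ_\alpha B^T)\,\delta p=BQ_\alpha r_{\bu}-r_p,\qquad
\delta\bu=Q_\alpha(r_{\bu}-B^T\delta p).
\end{equation}

\subsubsection{Exact Braess-Sarazin relaxation}

The exact scheme ($Q$-BSR) solves the pressure equation in \eqref{eq:BS}, which requires $t\ne0$.

\begin{theorem}\label{thm:BSR}
For all $d,k\ge2$, $Q$-BSR has $\mu_{\rm opt}=\mu_*$. It is attained at $Q=Q_*$, $\alpha=\alpha_*$ and $\omega=1$.
\end{theorem}

\begin{proof}
We have $\delta p=\xi-\eta/t$ and $B\delta\bu=\eta$, so
\begin{equation}\label{eq:SB}
\widehat{\mathcal S}=I-\omega\begin{pmatrix}1&1-1/t\\0&1\end{pmatrix}.
\end{equation}
For $\omega=1$ this matrix is nilpotent. The result follows from \eqref{eq:lower} and Theorem \ref{thm:scalar}.
\end{proof}

\subsubsection{Inexact Braess-Sarazin relaxation}

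The inexact scheme ($Q$-IBSR) replaces the pressure solve by one Jacobi sweep with weight $\omega_J$ and zero initial guess. If $D_Q\neq0$ is the central coefficient of $QA_s$, then
\[
\delta p=\tau(BQ_\alpha r_{\bu}-r_p),\qquad \tau=\alpha\omega_J/D_Q .
\]
The symbol has complex eigenvalues, which is the difficulty noted in \cite{He22}. For $\omega=\tau=1$, however, their moduli can be read off.

\begin{theorem}\label{thm:IBSR}
For all $d,k\ge2$, $Q$-IBSR has $\mu_{\rm opt}=\mu_*$. It is attained at $Q=Q_*$, $\alpha=\alpha_*$, $\omega=1$ and $\omega_J=D_{Q_*}/\alpha_*$.

If $d=2$, $k=3$ and $Q$ is fixed to be the bilinear mass stencil, the least smoothing factor is $17/47$. It is attained at $\alpha=47/36$, $\omega=1$ and $\omega_J=48/47$.
\end{theorem}

\begin{proof}
The number $D_{Q_*}$ is the mean of $g$ over all frequencies, so it is positive. By \eqref{eq:res}, $\delta p=\tau(t\xi-\eta)$ and $B\delta\bu=t(\xi-\delta p)$. For $\omega=\tau=1$ this gives
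\[
\widehat{\mathcal S}=(1-t)\begin{pmatrix}1-t&1\\-t&1\end{pmatrix}.
\]
The last matrix has determinant $1$ and trace $2-t$, so its eigenvalues have modulus one for $0\le t\le4$. For such $t$, every eigenvalue of $\widetilde{\mathcal S}$ has modulus $|1-t|$. With \eqref{eq:lower}, this proves the first statement.

The mass stencil has symbol $h^2(2+\cos\theta_1)(2+\cos\theta_2)/9$ and $D_Q=4/3$. By \cite[Theorem 3.1]{He22}, the extreme values of $\widetilde Q\widetilde A_s$ on $T^{\rm H}$ are $5/6$ and $16/9$. The first inequality in \eqref{eq:lower} then gives $\mu_{\rm loc}\ge17/47$. The stated parameters give $\tau=1$ and $|1-t|\le17/47$.
\end{proof}

\subsubsection{Component-dependent stencils}

The bound \eqref{eq:lower} relies on all velocity components sharing one stencil. Without that condition, exact Braess-Sarazin relaxation can do better. Let $d=2$, and in \eqref{eq:BS} take $Q_\alpha=\alpha^{-1}\diag(Q_1,Q_2)$, where $\widetilde Q_j=h^2\varphi_j/4$ and
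\[
\varphi_1=\varphi_*-\tfrac13x_1(1-x_2),\qquad \varphi_2=\varphi_*-\tfrac13x_2(1-x_1).
\]
Both are nine-point stencils. We do not claim that this pair is optimal.

\begin{theorem}\label{thm:pair}
Let $d=2$, $k\ge2$ and
\[
\kappa'=\max_{0\le y\le1}\left\{2(\beta+1)y-(4\beta+\tfrac23)y^2+(2\beta-\tfrac13)y^3\right\}.
\]
With $\omega=1$ and $\alpha=(\kappa'+1)/2$, exact Braess-Sarazin relaxation with $Q_1,Q_2$ satisfies
\[
\mu_{\rm loc}\le\frac{\kappa'-1}{\kappa'+1}<\mu_* .
\]
In particular, $\mu_{\rm loc}<0.293$ for $k=3$ and $\mu_{\rm loc}<0.128$ for $k=2$.
\end{theorem}

\begin{proof}
The values of $\varphi_1$ at $(0,0),(0,1),(1,0),(1,1)$ are $1+\beta,1,\frac23,\frac12$. Thus $\varphi_1$ is positive and decreasing in $x_1$, and symmetrically for $\varphi_2$. The update \eqref{eq:BS} inverts the matrix $\mathcal M$ obtained from $\mathcal L$ by replacing $A$ with $Q_\alpha^{-1}$. Up to a nonzero constant,
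\[
\det(\widetilde{\mathcal L}-z\widetilde{\mathcal M})=(1-z)^2\left(m^2-z\alpha\Big(\frac{x_2}{\varphi_1}+\frac{x_1}{\varphi_2}\Big)\right).
\]
So $\widetilde{\mathcal S}$ has the eigenvalues $0,0,1-\lambda/\alpha$, where
\[
\lambda=\frac{m^2\varphi_1\varphi_2}{G}=F-\frac{x_1x_2(x_1-x_2)^2}{9G},\qquad
F=x_2\varphi_1+x_1\varphi_2,\quad G=x_1\varphi_1+x_2\varphi_2 .
\]
We show that $1\le\lambda\le\kappa'$ on $\mathcal D$. From \eqref{eq:g2},
\[
F=g-\tfrac13x_1x_2(2-m)=1+(1-x_1)(1-x_2)(\beta m-1)+\tfrac16x_1x_2(2-m).
\]
By symmetry we may assume $x_1\ge x_2$. Then $G\ge x_1(\frac23-\frac16x_2)\ge\frac23(x_1-x_2)$ and $x_1-x_2\le2-m$. Hence $F-\lambda\le\frac16x_1x_2(2-m)$. Since $\beta m\ge1$ on $\mathcal D$, we get $\lambda\ge1$.

For fixed $m\ge s$, the function $F$ is affine in $x_1x_2$ with slope $(\beta-\frac16)m-\frac23>0$. Thus $\lambda\le F\le F(y,y)$ with $y=m/2$, and $F(y,y)$ is the cubic defining $\kappa'$.

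Since $F(y,y)=g(y,y)-\frac23y^2(1-y)$ and $\kappa>1$, we have $\kappa'<\kappa$. Maximizing the cubic gives $\kappa'=(60500+860\sqrt{430})/42849$ for $k=3$ and $\kappa'=(11180+164\sqrt{82})/9801$ for $k=2$, and the numerical bounds follow.
\end{proof}

\subsection{$\sigma$-Uzawa relaxation}

We return to a single stencil. The $Q$-$\sigma$-Uzawa update is
\[
\delta\bu=Q_\alpha r_{\bu},\qquad \delta p=\sigma(B\delta\bu-r_p).
\]
For the Jacobi and mass stencils, its optimal factor is the square root of the scalar one \cite{HM,He21,He22}. The same relation holds when the stencil is free.

\begin{theorem}\label{thm:U}
For all $d,k\ge2$, $Q$-$\sigma$-Uzawa relaxation has $\mu_{\rm opt}=\sqrt{\mu_*}$. It is attained at $Q=Q_*$, $\alpha=\alpha_*$, $\omega=1$ and $\sigma=1/\kappa$.
\end{theorem}

\begin{proof}
By \eqref{eq:res},
\[
\widehat{\mathcal S}=I-\omega\begin{pmatrix}(1+\sigma)t&-\sigma\\t&0\end{pmatrix},\qquad
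\det\widehat{\mathcal S}=1-\omega(1+\sigma-\omega\sigma)t .
\]
We have $\rho(\widehat{\mathcal S})^2\ge|\det\widehat{\mathcal S}|$. Applying \eqref{eq:minmax} to the stencil $\omega(1+\sigma-\omega\sigma)Q_\alpha$ gives $\mu_{\rm loc}^2\ge\mu_*$.

For the stated parameters, $\widehat{\mathcal S}$ has trace $T=2-2t/(1+\mu_*)$ and determinant $\Delta=1-t$. By the Schur-Cohn criterion, both roots of the real polynomial $z^2-Tz+\Delta$ have modulus at most $\sqrt{\mu_*}$ if and only if
\[
|\Delta|\le\mu_*,\qquad \sqrt{\mu_*}\,|T|\le\mu_*+\Delta .
\]
These conditions define a convex set, and $(T,\Delta)$ is affine in $t$. It therefore suffices to check $t=1\pm\mu_*$. The two pairs are $(0,-\mu_*)$ and $(4\mu_*/(1+\mu_*),\mu_*)$, and both satisfy the conditions. On $\mathcal V$ we have $|1-t|\le\mu_*\le\sqrt{\mu_*}$.
\end{proof}

\subsection{Two-grid convergence with coarsening by three}

The smoothing factor presumes an ideal coarse-grid correction. We now treat an actual one, for $d=2$ and $k=3$. Let $\mathcal L_H$ be the MAC operator with mesh size $H=3h$. Since the grids are nested, injection $J$ and extension by zero $J^T$ are defined for each type of unknown. Let $\Pi_j$ be the stencil $\frac13[1\ \,1\ \,1]$ in direction $j$, and put $\Pi=\Pi_1\Pi_2$. We take
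\begin{equation}\label{eq:PR}
P=9\diag(\Pi_1\Pi^2,\ \Pi_2\Pi^2,\ \Pi^2)\,J^T,\qquad
R=J\diag(\Pi_2\Pi,\ \Pi_1\Pi,\ I).
\end{equation}
The pressure blocks are the bilinear interpolation and the injection considered in \cite{He22}. The velocity blocks, with $35$ points for interpolation and $15$ for restriction, are chosen to commute with the divergence. Commuting transfers are a standard idea for compatible discretizations \cite{AFW,CBE}.

With one relaxation sweep, the two-grid error operator is $E=\mathcal S(I-P\mathcal L_H^{-1}R\mathcal L)$. Its symbol $\widetilde E(\bt)$ is a $27\times27$ matrix acting on the nine harmonics of $\bt$.

\begin{theorem}\label{thm:TG}
Let $d=2$ and $k=3$. For $Q$-DR or exact $Q$-BSR with $Q=Q_*$, $\alpha=10/7$ and $\omega=1$, and with the transfer operators \eqref{eq:PR},
\[
\rho(\widetilde E(\bt))\le\frac13\qquad\text{for all }\bt\in T^{\rm L}\setminus\{0\}.
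\]
\end{theorem}

For comparison, the smallest one-sweep two-grid factors computed in \cite[Section 4.1]{He22} are $0.387$ for $Q$-DR and $0.361$ for $Q$-BSR. The proof needs several explicit estimates and is given in the Appendix.

\section{Numerical values}\label{sec:num}

Table \ref{tab} evaluates the formulas of Section \ref{sec:lfa}. It does not report multigrid runs.

\begin{table}[ht]
\centering
\caption{Optimal smoothing factors with one stencil for all components.}\label{tab}
\begin{tabular}{cc|c|cc|cc}
\hline
&&&\multicolumn{2}{c|}{DR, BSR, IBSR}&\multicolumn{2}{c}{$\sigma$-Uzawa}\\
$d$&$k$&$\kappa$&mass&$Q_*$&mass&$Q_*$\\ \hline
2&2&1.3796&0.333&0.160&0.577&0.399\\
2&3&1.8987&0.362&0.310&0.601&0.557\\
2&4&2.7029&0.542&0.460&0.736&0.678\\
3&2&1.4907&0.618&0.197&0.786&0.444\\
3&3&2.0496&0.621&0.344&0.788&0.587\\
3&4&2.9067&0.621&0.488&0.788&0.699\\ \hline
\end{tabular}
\end{table}

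For $d=2$ and $k=3$, the optimal parameters are $\alpha_*\approx1.449$, $\omega_J=21/(16\alpha_*)\approx0.906$ and $\sigma\approx0.527$. For $d=3$ and $k=3,4$, the maximum in \eqref{eq:kappa} is that of
\[
g(y,y,y)=3(\beta+1)y-9\beta y^2+(9\beta-\tfrac92)y^3+(\tfrac52-3\beta)y^4 .
\]
For $d=3$ and $k=2$ it is that of $g(\frac12,y,y)=1+\frac{11}4y-\frac{109}{24}y^2+\frac{11}6y^3$. For $d=k=3$, the center, face, edge and corner coefficients of $Q_*$ are $472$, $124$, $46$ and $19$, each multiplied by $h^2/1536$.

The mass columns refer to the tensor-product stencil with $\widetilde Q\widetilde A_s=4m\prod_j(1-\frac23x_j)$; compare \cite{GH,He22,HL}. The proofs above apply to this fixed stencil once its range on $\mathcal D$ is known. The function is log-concave, so its minimum lies at a vertex of one of the boxes forming $\mathcal D$. For $d=3$ and $k=3,4$ the minimum is $4/9$, and the maximum is $243/128$, at $x_j=3/8$. In general the function takes the values $4/3$ and $4d/3^d$ on $\mathcal D$, so its smoothing factor tends to one as $d\to\infty$.

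\begin{remark}
For $d=3$ and $k=2$, the numerically optimized stencil in \cite[Table 1]{Kr} is listed with the approximate factor $0.1888$, which is below $\mu_*(3,2)\approx0.197$. However, at $\bt=(\pi/2,0,0)$ the coefficients printed there give the amplification factor
\[
1-2(1.3699)(0.1432+4\cdot0.0284+4\cdot0.0081)\approx0.208,
\]
in agreement with Theorem \ref{thm:scalar}.
\end{remark}

\section{Conclusion}\label{sec:concl}

Interpolating the inverse symbol of the Laplacian at a few high frequencies gives a compact stencil with the least possible smoothing factor, for all $d,k\ge2$. Among stencils shared by all components, it is also optimal for distributive, exact and inexact Braess-Sarazin, and $\sigma$-Uzawa relaxation for the MAC scheme. In two dimensions with coarsening by three, it lowers the factors $0.362$ and $0.601$ to $0.310$ and $0.557$. In that setting, distributive and exact Braess-Sarazin relaxation have a two-grid factor of at most $1/3$ with the transfers \eqref{eq:PR}.

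Theorem \ref{thm:pair} shows that component-dependent stencils can give a further gain, and the best such choice remains open. We have not studied Dirichlet boundaries, which slowed the distributive and Uzawa schemes in the experiments of \cite{He22}.

\section*{Appendix}

We prove Theorem \ref{thm:TG} by reducing the two-grid symbol to two $9\times9$ matrices and then bounding their eigenvalues. Throughout, $g=m(5-4m+\frac72x_1x_2)$.

Fix $\bt\in T^{\rm L}\setminus\{0\}$. The values of $4x_1$ at the three harmonics of $\theta_1$ are
\[
z=z_0\in[0,1],\qquad z_1\in[1,3],\qquad z_2\in[3,4].
\]
They are the roots of $\zeta(3-\zeta)^2=U$, where $U=4\sin^2(3\theta_1/2)$. The corresponding values of the symbol of $\Pi_1^2$ are $w_i=(1-z_i/3)^2$, and we write $w=w_0$. The cubic and Vieta's formulas give
\begin{equation}\label{eq:w}
w_iz_i=\frac U9,\qquad \sum_iw_i=1,\qquad \sum_iw_i^2=1-\frac{4U}{27}.
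\end{equation}
Primes denote the same quantities for $\theta_2$. Put $g_{ij}=g(z_i/4,z_j'/4)$ and $\Lambda=\diag(1-\frac7{10}g_{ij})$. Define two families of nonnegative weights,
\[
\gamma^{\rm I}_{ij}=w_iw_j',\qquad
\gamma^{\rm II}_{ij}=\frac{9(w_iw_j')^2(z_i+z_j')}{U+U'}=w_iw_j'\,\frac{Uw_j'+U'w_i}{U+U'} .
\]
By \eqref{eq:w}, their sums are
\begin{equation}\label{eq:Gamma}
\Gamma^{\rm I}=1,\qquad \Gamma^{\rm II}=1-\frac{8UU'}{27(U+U')}\le1 .
\end{equation}

\begin{lemma}\label{lem:red}
Every nonzero eigenvalue of $\widetilde E(\bt)$ is an eigenvalue of $\Lambda(I-\boldsymbol v\boldsymbol v^T)$, where $\boldsymbol v=(\sqrt{\gamma_{ij}})\in\mathbb R^9$ and $\gamma$ is $\gamma^{\rm I}$ or $\gamma^{\rm II}$.
\end{lemma}

\begin{proof}
The stencil $\Pi_j(\partial_j)_{h/2}$ is the difference quotient over the distance $3h$. Hence
\[
(\partial_j)_{H/2}J=J\Pi_j(\partial_j)_{h/2},\qquad J^T(\partial_j)_{H/2}=\Pi_j(\partial_j)_{h/2}J^T .
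\]
With $P_0=9\Pi^2J^T$, the velocity blocks of \eqref{eq:PR} therefore satisfy $B_HR_{\bu}=J\Pi^2B$ and $BP_{\bu}=P_0B_H$.

Let $A_H$ be the coarse scalar Laplacian. By \eqref{eq:res} on both grids, the coarse solution has $A_H\xi_H=J\Pi^2A_s\xi$ and $\eta_H=J\eta$. So the coarse-grid correction acts by
\begin{equation}\label{eq:cgc}
\xi\mapsto(I-P_0A_H^{-1}J\Pi^2A_s)\xi,\qquad \eta\mapsto(I-P_0J)\eta .
\end{equation}
If $\xi=\eta=0$, the coarse pressure vanishes, and the correction acts by
\begin{equation}\label{eq:cgcu}
u_j\mapsto(I-P_jA_H^{-1}R_jA_s)u_j,\qquad j=1,2,
\end{equation}
where $P_j$ and $R_j$ are the diagonal blocks in \eqref{eq:PR}.

The subspace $\xi=\eta=0$ is thus invariant under $\widetilde E$, which acts there by \eqref{eq:cgcu} followed by $\Lambda$. For $Q$-DR, \eqref{eq:SD} shows that the induced map on $(\xi,\eta)$ is block triangular. Its diagonal blocks are the maps \eqref{eq:cgc} followed by $\Lambda$. For $Q$-BSR, which is defined because all $g_{ij}>0$, \eqref{eq:SB} shows that the induced map is nilpotent.

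On each scalar grid, place the origin at a coarse point. Then $J$ maps each of the nine harmonics to the coarse mode, and $9J^T$ maps the coarse mode to their sum. Each scalar block above therefore has the form $\Lambda(I-\boldsymbol a\boldsymbol b^T)$. The products $a_{ij}b_{ij}$ equal $\gamma^{\rm I}_{ij}$ for $\eta$, and $\gamma^{\rm II}_{ij}$ for $\xi$, $u_1$ and $u_2$. If $\lambda_{ij}$ are the diagonal entries of $\Lambda$, the characteristic polynomial is
\begin{equation}\label{eq:char}
\chi(\zeta)=\Big(1+\sum_{i,j}\frac{\gamma_{ij}\lambda_{ij}}{\zeta-\lambda_{ij}}\Big)\prod_{i,j}(\zeta-\lambda_{ij}).
\end{equation}
It depends on $\boldsymbol a$ and $\boldsymbol b$ only through these products, so we may replace both by $\boldsymbol v$.
\end{proof}

\begin{lemma}\label{lem:ineq}
Let $c=20/21$ and suppose that $g_{00}<c$. For both families of weights,
\begin{equation}\label{eq:sec}
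\frac{21}{10}(1-\Gamma)+\sum_{i,j}\frac{\gamma_{ij}}{g_{ij}-c}<0 .
\end{equation}
\end{lemma}

\begin{proof}
By symmetry assume $z'\le z$. Put $n=z+z'\in(0,2]$ and
\[
\Phi(\zeta)=\frac{1}{c-\zeta(5-\zeta)/4},\qquad
\Psi=-\sum_{i=1}^2\frac{w_i}{w}\Phi(z_i)\ge0,\qquad q=\frac{w_1+w_2}{w}=\frac1w-1 ,
\]
with $\Psi'$ and $q'$ defined likewise. Since $n(5-n)/4\le g_{00}<c$, the number $n$ lies below the smaller pole of $\Phi$. Hence $n<1$, $z'<\frac12$ and
\begin{equation}\label{eq:low}
\frac1{c-g_{00}}\ge\Phi(n).
\end{equation}

\emph{Step 1: the high harmonics.} For $0\le x\le1$ and $0\le y\le\frac14$,
\[
g(x,y)-g(x,0)=y\left(5-8x+\tfrac72x^2+y(\tfrac72x-4)\right)\ge y\left(4-\tfrac{57}8x+\tfrac72x^2\right)\ge\tfrac38y .
\]
In particular, $g_{i0}\ge z_i(5-z_i)/4\ge1$ for $i\ge1$.

For $x\in[\frac14,\frac34]$, both $g(x,\frac14)$ and $g(x,1)=1+\frac12x(1-x)$ are at least $\frac{35}{32}$. Since $g$ is symmetric and concave in each variable, $g_{11},g_{12},g_{21}\ge\frac{35}{32}$. For these three terms $1/(g_{ij}-c)\le\frac{672}{95}$, while $1/(g_{22}-c)\le21$. By \eqref{eq:w}, $w_2\le w_1$ and $w_2'\le w_1'$, so the term $(2,2)$ carries at most a quarter of the total weight of the four terms. As $\frac34\cdot\frac{672}{95}+\frac{21}4<11$, we obtain
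\begin{equation}\label{eq:high}
\sum_{i\ge1}\frac{w_i/w}{g_{i0}-c}\le\Psi,\qquad
\sum_{j\ge1}\frac{w_j'/w'}{g_{0j}-c}\le\Psi',\qquad
\sum_{i,j\ge1}\frac{w_iw_j'/(ww')}{g_{ij}-c}\le11qq' .
\end{equation}

\emph{Step 2: a bound in one variable.} Let $W=4-U=(1-z)^2(4-z)$, $\varepsilon=4/21$ and $y_i=(1-z_i)(4-z_i)$, so that $\Phi(z_i)=4/(y_i-\varepsilon)$. Vieta's formulas and \eqref{eq:w} give
\[
\prod_i(\zeta-y_i)=\zeta^3-3W\zeta-W^2,\qquad \sum_iw_iy_i=W,\qquad \sum_iw_iy_i^2=\frac{W(W+8)}3 .
\]
Using $\prod_{l\ne i}(y_l-\varepsilon)=\varepsilon^2+\varepsilon y_i+y_i^2-3W$, we find
\[
w\,(\Phi(z)-\Psi)=\sum_iw_i\Phi(z_i)=\frac43\cdot\frac{W^2-\frac37W+\frac{16}{147}}{W^2+\frac47W-\varepsilon^3}.
\]
The denominator is $\prod_i(y_i-\varepsilon)$, which is positive because $y_0>\varepsilon$ and $y_1,y_2\le0$. The last fraction is therefore at least $\delta>0$ whenever
\[
(1-\delta)W^2-\tfrac{3+4\delta}7W+\tfrac{16}{147}\ge0 .
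\]
For $\delta=\frac14$ this always holds, since the left side is $\frac34(W-\frac8{21})^2$. For $\delta=\frac38$ it holds when $W\ge\frac78$, hence for $z\le\frac12$. For $\delta=\frac12$ it holds when $W\ge\frac{10}7$, hence for $z\le\frac13$. On the ranges $z\le\frac13$, $\frac13\le z\le\frac12$ and $z\ge\frac12$, the number $w$ is at most $1$, $\frac{64}{81}$ and $\frac{25}{36}$, respectively. So $\Phi(z)-\Psi$ is at least $\frac23$, $\frac{81}{128}$ and $\frac{12}{25}$ on these ranges. The same argument applies to $z'<\frac12$, and we conclude that
\begin{equation}\label{eq:gap}
\Psi\le\Phi(z)-\tfrac{12}{25},\qquad \Psi'\le\Phi(z')-\tfrac58 .
\end{equation}

\emph{Step 3: elementary estimates.} On $[0,n]$ we have $\Phi(\zeta)=\sum_{l\ge0}a_l\zeta^l$, where
\[
a_0=\tfrac{21}{20},\qquad a_1=\tfrac{441}{320},\qquad a_l=\tfrac{21}{80}(5a_{l-1}-a_{l-2}).
\]
By induction the $a_l$ increase, and $a_2>1.53$, $a_3>1.65$, $a_4>1.76$. Next,
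\begin{equation}\label{eq:pow}
n^l-z^l-z'^{\,l}\ge c_l\,zz'n^{l-2},\qquad c_2=2,\quad c_3=3,\quad c_l=\tfrac72\ \ (l\ge4).
\end{equation}
For $l\le4$ this follows by expansion and $zz'\le n^2/4$. For larger $l$ it follows because $1-(z/n)^l-(z'/n)^l$ is nondecreasing in $l$.

Let $b=(1-z/3)^{-1}$, $b'=(1-z'/3)^{-1}$ and $\bar b=(1-n/3)^{-1}$. Then $q=zb(1+b)/3$, $bb'\le\bar b$ and $(1+b)(1+b')\le2(1+bb')$. Hence $qq'\le\frac29zz'(\bar b+\bar b^2)$ and $1/(ww')\le\bar b^2$. For $0\le n\le1$, convexity gives $\bar b+\bar b^2\le2+\frac74n$, and the power series of $\bar b^2$ gives $\bar b^2\le1+\frac23n+\frac7{12}n^2$. Therefore
\begin{equation}\label{eq:q}
11qq'\le zz'(4.9+4.3n)\le2.3n^2,\qquad \frac{5.6}{ww'}\le5.6+3.8n+3.3n^2 .
\end{equation}

\emph{Step 4: the weights $\gamma^{\rm I}$.} Divide \eqref{eq:sec} by $ww'$. By \eqref{eq:low} and \eqref{eq:high}, it suffices to prove
\begin{equation}\label{eq:I}
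\Psi+\Psi'+11qq'<\Phi(n).
\end{equation}
By \eqref{eq:pow}, $\Phi(n)-\Phi(z)-\Phi(z')\ge-1.05+zz'(3+4.9n+6n^2)$. Together with \eqref{eq:gap} and \eqref{eq:q}, this gives
\[
\Phi(n)-\Psi-\Psi'-11qq'\ge0.055-\frac{n^2}4\max\{0,\,1.9-6n^2\}\ge0.055-\frac{1.9^2}{96}>0 .
\]

\emph{Step 5: the weights $\gamma^{\rm II}$.} By \eqref{eq:w} and \eqref{eq:Gamma},
\[
\frac{n\gamma_{ij}}{\gamma_{00}}=\frac{w_iw_j'}{ww'}\left(z\frac{w_j'}{w'}+z'\frac{w_i}{w}\right),\qquad
\frac{21}{10}\cdot\frac{n(1-\Gamma)}{\gamma_{00}}=\frac{5.6\,zz'}{ww'} .
\]
For $i,j\ge1$ we have $w_i/w=z/z_i\le z$ and $w_j'/w'\le z'$. Multiply \eqref{eq:sec} by $n/\gamma_{00}$ and use \eqref{eq:low} and \eqref{eq:high}. It remains to show that
\[
X:=n\Phi(n)-z\Psi-z'\Psi'-zz'\left(\Psi+\Psi'+22qq'+\frac{5.6}{ww'}\right)>0 .
\]
If $z'=0$, this follows from \eqref{eq:gap}. Let $z'>0$. By \eqref{eq:pow},
\begin{align*}
n\Phi(n)-z\Phi(z)-z'\Phi(z')-zz'\Phi(n)&\ge zz'\sum_{l\ge0}(c_{l+2}a_{l+1}-a_l)n^l\\
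&\ge zz'(1.7+3.2n+4n^2+4n^3+4n^4).
\end{align*}
The Cauchy-Schwarz inequality gives
\[
n\left(\tfrac{12}{25}z+\tfrac58z'\right)\ge\left(\sqrt{12/25}+\sqrt{5/8}\right)^2zz'\ge2.2\,zz' .
\]
Combining these two bounds with \eqref{eq:gap}, \eqref{eq:q} and \eqref{eq:I}, we get
\[
\frac{X}{zz'}\ge\frac{2.2}{n}-3.9-0.6n-1.6n^2+4n^3+4n^4 .
\]
The right side is convex on $(0,1)$. At $n=0.62$ its value exceeds $0.2$ and its derivative lies in $(0,0.2)$. Its tangent line there is thus positive on $(0,1)$, and $X>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:TG}]
By Lemma \ref{lem:red}, it suffices to consider $\Lambda K$ with $K=I-\boldsymbol v\boldsymbol v^T$. By \eqref{eq:Gamma}, $0\preceq K\preceq I$, so $\Lambda K$ has the same eigenvalues as the symmetric matrix $K^{1/2}\Lambda K^{1/2}$. Corollary \ref{cor:2d} gives $\lambda_{ij}\ge1-0.7\kappa>-\frac13$. Hence no eigenvalue lies below $-\frac13$.

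For $(i,j)\ne(0,0)$, Theorem \ref{thm:scalar} gives $\lambda_{ij}\le0.3$. If also $\lambda_{00}\le\frac13$, no eigenvalue exceeds $\frac13$.

Suppose instead that $\lambda_{00}>\frac13$, that is, $g_{00}<c$. On the vectors $\boldsymbol y$ with $(K^{1/2}\boldsymbol y)_{00}=0$, the Rayleigh quotient of $K^{1/2}\Lambda K^{1/2}$ is at most $\frac13$. So at most one eigenvalue exceeds $\frac13$. At $\zeta=\frac13$, the product over $i,j$ in \eqref{eq:char} is negative. The other factor equals
\[
1-\Gamma+\frac{10}{21}\sum_{i,j}\frac{\gamma_{ij}}{g_{ij}-c},
\]
which is negative by Lemma \ref{lem:ineq}. Thus $\chi(\frac13)>0$. Since $\chi$ is monic with real roots, the number of eigenvalues above $\frac13$ is even, and hence zero.
\end{proof}

\end{document}
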